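# Projection regret versus variance regret in Pareto multi-armed bandits: an additive price of fairness, with its exact constant for independent objectives

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-armed bandits, Multi-objective optimisation, Pareto variance regret, Minimax regret, Infinite horizon policies

**Abstract:** A multi-objective bandit policy should avoid dominated arms and use the Pareto optimal arms equally. These aims are measured by the Pareto projection regret and by the Pareto variance regret, which is the variance of the expected pull counts over the Pareto front. We study the projection regret needed to keep the variance regret after $n$ pulls below $n^2e^{-2L}$ on every instance with $K\ge2$ arms and rewards in $[0,1]^D$, $D\ge2$. Gaps are measured in the maximum norm. For $L\ge4$, the minimax projection regret lies between constant multiples of $\min\{n,\sqrt{n(K\ln D+L)}\}$ and $\min\{n,\sqrt{n(K\ln(KD)+L)}\}$. The fairness level $L$ is thus added to the cost of the arms, whereas balancing the realised counts multiplies $K$ by $L$. The upper bound has an infinite horizon version. For a known horizon, independent objectives, fixed $K$ and $D$, and $1\ll L\ll n$, the minimax projection regret is asymptotic to $\frac2\pi(1-\frac1K)\sqrt{2nL}$.

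## 1 Introduction

In a multi-objective multi-armed bandit (MOMAB), each of $K$ arms returns a random vector with one reward for each of $D$ objectives. The arms whose mean vectors are not dominated form the *Pareto front*. They represent different compromises between the objectives, and the model gives no reason to prefer one of them.

Drugan and Nowe (2013) and Drugan and Manderick (2015) therefore give a policy two tasks. It should have a small *Pareto projection regret* $R_p$, which charges for pulls away from the front. It should also have a small *Pareto variance regret* $R_v$, which charges for unequal use of the front. Drugan and Manderick bound $R_p$ for Pareto versions of UCB1 and UCB2. In their experiments, the algorithms that do better on one metric do worse on the other. They give no bound on $R_v$, and do not determine whether this conflict is forced.

Most later theory concerns the first task. Optimising a single objective already controls $R_p$, see Xu and Klabjan (2023) and Guan and Xu (2026). So, without fairness, the policy of Audibert and Bubeck (2009) gives $R_p=O(\sqrt{nK})$. The closest work on the second task is Xu (2026). It obtains the rate $\ln n/n$ for a Kullback–Leibler measure of unfairness, with constants and tuning that depend on a positive separation margin of the instance. We know of no earlier minimax analysis of the pair $(R_p,R_v)$.

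The goal of this paper is to find the smallest worst-case projection regret compatible with $R_v(n)\le n^2e^{-2L}$ on all instances. We make no separation assumption. The choice $L=\ln n$ asks for variance regret at most one. Section 2 gives the definitions.

The natural way to be fair is to reject an optimal arm with probability at most $e^{-L}$. This makes every comparison $L$ times longer and leads to regret of order $\sqrt{nKL}$. In Section 3, we tolerate far more frequent mistakes and repay them in expectation. The resulting algorithm, *audited Pareto elimination*, has regret
$$O\Big(\sqrt{n\,(K\ln(KD)+L)}\Big).$$
Its infinite horizon version keeps $R_v\le1$ at all times, with regret $O(\sqrt{n(K\ln(KD)+\ln n)})$. For comparison, the analysis of Pareto UCB1 gives order $\sqrt{nK\ln n}$ for fixed $D$, with no guarantee on $R_v$.

Section 4 proves the corresponding lower bound, with $\ln D$ in place of $\ln(KD)$. It also shows that order $\min\{n,\sqrt{nKL}\}$ is necessary if the realised counts must be balanced.

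Section 5 treats a known horizon with fixed $K,D$ and $1\ll L\ll n$. For independent objectives, the minimax regret is
$$\Big(\frac2\pi+o(1)\Big)\Big(1-\frac1K\Big)\sqrt{2nL}.$$
For dependent objectives, we locate the constant within a factor $\pi/2$. Section 6 concludes.

## 2 The multi-objective multi-armed bandits problem

Let $\mathcal A=\{1,\dots,K\}$, and assume $K,D\ge2$ throughout. A pull of arm $i$ returns an independent draw from an unknown distribution on $[0,1]^D$ with mean $\mu_i$. An instance has *independent objectives* if these $K$ distributions are product distributions. Policies may be randomised. We write $I_t$ for the arm pulled in round $t$, and $T_i(n)$ for the number of pulls of $i$ in $n$ rounds.

Arm $j$ *dominates* arm $i$ if $\mu_j^d\ge\mu_i^d$ for all $d$, with at least one strict inequality. The Pareto front $\mathcal A^*$ is the set of arms dominated by no arm. The *margin* of $j$ over $i$ is
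$$\theta(j,i)=\min_d\,(\mu_j^d-\mu_i^d),$$
and $\hat\theta(j,i)$ is the same quantity computed from sample means. If $i\in\mathcal A^*$, then $\theta(j,i)\le0$ for every $j$.

We use two inequalities of Hoeffding (1963).

- **(H1)** The difference between the means of two independent i.i.d. samples of size $m$ in $[0,1]$ exceeds its expectation by $x>0$ with probability at most $e^{-mx^2}$.
- **(H2)** The mean of $\ell$ draws without replacement from a finite list in $[-1,1]$ exceeds the mean of the list by $x>0$ with probability at most $e^{-\ell x^2/2}$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 The regret vs fairness trade-off in Pareto MABs

**The Pareto projection regret** is
$$R_p(n)=\sum_i\Delta_i\,\mathbb E[T_i(n)],\qquad \Delta_i=\max_j\theta(j,i)\ge0 .$$
The maximum is attained at an arm of $\mathcal A^*$. The gap $\Delta_i$ is the common amount by which all objectives of arm $i$ must be raised to reach the front. Drugan and Manderick (2015) use the Euclidean length $\sqrt D\Delta_i$ of this shift. To obtain their normalisation, multiply all our regret bounds by $\sqrt D$.

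**The Pareto variance regret** is, as in their paper,
$$R_v(n)=\frac1{|\mathcal A^*|}\sum_{i\in\mathcal A^*}\Big(\mathbb E[T_i(n)]-\frac1{|\mathcal A^*|}\sum_{j\in\mathcal A^*}\mathbb E[T_j(n)]\Big)^2 .$$

A policy is *$L$-fair* at horizon $n$ on a class of instances if $R_v(n)\le n^2e^{-2L}$ throughout the class. This inequality holds whenever the expected counts of all optimal arms are within $ne^{-L}$ of a common number. When $\mathcal A^*=\{1,k\}$, it is equivalent to
$$|\mathbb E[T_1(n)]-\mathbb E[T_k(n)]|\le2ne^{-L}.\tag{1}$$

Let $\mathcal R(n,L)$ be the infimum of the worst-case value of $R_p(n)$ over policies that are $L$-fair on all instances. Define $\mathcal R^{\rm ind}(n,L)$ in the same way, with both fairness and regret restricted to instances with independent objectives. Clearly $\mathcal R^{\rm ind}\le\mathcal R$.

## 3 The regret vs fairness trade-off in audited Pareto elimination

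Our starting point is phased elimination, see Even-Dar et al. (2006) and, for Pareto fronts, Auer et al. (2016). In each phase, a first sample accuses some arms of being dominated, and a second sample confirms the accusations. In addition, one random pair of arms is audited with a longer sample. If the audit clears an accused arm, that arm is repaid for the probability that the confirmation goes against it.

The audit averages over subsamples, which is Rao–Blackwellisation. Similar averaging appears in the Bernoulli factories of Nacu and Peres (2005). Dughmi et al. (2017) use such factories to enforce exact constraints from samples in mechanism design.

### 3.1 Audits

Fix a set $B$ of accused arms and a *witness* $w(i)\ne i$ for each $i\in B$. Fix also integers $\ell\le m$ and thresholds $a>a'>0$. Take $\ell$ *confirmation rewards* from each arm involved, and put
$$\phi=\mathbf 1\{\hat\theta(w(i),i)>a\text{ for all }i\in B\}.$$

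For $i\in B$, take $m$ further *audit rewards* from each of $i$ and $w(i)$. For an $\ell$-element set $J\subseteq\{1,\dots,m\}$, let $\phi_J$ be the value of $\phi$ when the confirmation rewards of these two arms are replaced by their audit rewards indexed by $J$.

Say that $i$ is *cleared* if $\hat\theta(w(i),i)\le a'$ on the whole audit sample. The *repayment* $p_i$ is the average of $\phi_J$ over all $J$ if $i$ is cleared, and is zero otherwise.

**Lemma 1.** *For every outcome, $0\le p_i\le e^{-\ell(a-a')^2/2}$. If $i\in\mathcal A^*$, then $|\mathbb E[\phi]-\mathbb E[p_i]|\le e^{-ma'^2}$.*

*Proof.* If $i$ is cleared, then in some objective the $m$ audit differences between $w(i)$ and $i$ have mean at most $a'$. For $\phi_J=1$, the differences indexed by $J$ must have mean above $a$. So (H2) gives the first claim.

Each $\phi_J$ has the law of $\phi$. Hence $\mathbb E[\phi]-\mathbb E[p_i]$ lies between zero and the probability that $i$ is not cleared. If $i\in\mathcal A^*$, there is an objective $d$ with $\mu^d_{w(i)}\le\mu^d_i$. Applying (H1) to that objective gives the second claim. □

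The first claim lets us audit one random pair and multiply its repayment by the number of pairs. Only that pair needs a sample size that grows with $L$.

### 3.2 Audited Pareto elimination

**Collecting rewards at prescribed probabilities.** Exploration must also be fair. Let $N>K$ be an integer, let $A\subseteq\mathcal A$, and let $q$ be a probability vector on $\mathcal A$ with $q_i\ge1/N$ for all $i\in A$.

To *serve a label* $k\in\{1,\dots,N\}$ for $(A,q)$, pull arm $k$ if $k\in A$. Otherwise, pull an arm drawn from $(Nq-\mathbf 1_A)/(N-|A|)$ and ignore its reward. If the label is uniform, the pulled arm has law $q$.

- A *sweep* serves all $N$ labels in a uniformly random order. It yields one reward from each arm of $A$.
- An *audit of size $m$* draws two independent uniform labels $U,V$ and serves each $m$ times.

In both cases, the arm pulled in any given round has law $q$, conditionally on $(A,q)$.

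**States.** A *state on $A$* is a pair $x=(q,\lambda)$, where $q$ is a probability vector supported on $A$ and $\lambda\in[0,1]$. The number $\lambda$ is the share to which an optimal arm is entitled. The *imbalance* of arm $i$ is $b_i(x)=q_i-\lambda$.

Let $\mathbf u_A$ be the uniform distribution on $A$ paired with $\lambda=1/|A|$. Let $\mathbf e_i$ be the point mass at $i$ paired with $\lambda=0$.

**The algorithm.** For phases $r=1,\dots,S$, set
$$\epsilon_r=2^{-r},\quad\delta_r=\delta4^{r-S},\quad\ell_r=\Big\lceil\frac2{\epsilon_r^2}\ln\frac{4K^2D}{\delta_r}\Big\rceil,\quad m_r=\ell_r+\Big\lceil\frac L{\epsilon_r^2}\Big\rceil .$$
Phase $r$ produces a set $A_r\subseteq A_{r-1}$ and a triple $(\phi_r,y_r,U_r)$. These define an affine map on states $x=(q,\lambda)$ on $A_r$:
$$W_r(x)=\mathbf u_{A_{r-1}}+(1-\delta_r)\big[\phi_r\,(x-\mathbf u_{A_{r-1}})+\lambda y_r\,(\mathbf e_{U_r}-\mathbf u_{A_{r-1}})\big].\tag{2}$$
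The last term is omitted when $y_r=0$. Write $W_{1:s}=W_1\circ\dots\circ W_s$, with $W_{1:0}$ the identity.

---

**Algorithm 1** Audited Pareto elimination

**Require:** $L\ge1$, an integer $S\ge0$, and $0<\delta\le1/4$

1. $A_0\leftarrow\mathcal A$
2. **for** $r=1,\dots,S$ **do**
   - Let $q$ be the probability vector of $W_{1:r-1}(\mathbf u_{A_{r-1}})$. In this phase, serve labels for $(A_{r-1},q)$ with $N=2K$.
   - *Screening.* Make $\ell_r$ sweeps. Let $B_r$ contain each $i\in A_{r-1}$ with $\hat\theta(j,i)>4\epsilon_r$ for some $j\in A_{r-1}$, and let $w(i)$ be the first such $j$. Set $A_r\leftarrow A_{r-1}\setminus B_r$.
   - *Confirmation.* Make $\ell_r$ new sweeps. Compute $\phi_r$ as in Section 3.1, with $B=B_r$ and $a=2\epsilon_r$.
   - *Audit.* Make an audit of size $m_r$, with labels $U_r,V_r$. If $U_r\in B_r$ and $V_r=w(U_r)$, set $y_r\leftarrow4K^2p_{U_r}$, using $a'=\epsilon_r$. Otherwise set $y_r\leftarrow0$.
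3. In every remaining round, draw the arm from the probability vector of $W_{1:S}(\mathbf u_{A_S})$.

---

The set $A_r$ is not empty, because an arm with the largest screening mean in the first objective is not accused. Lemma 1 gives $0\le y_r\le\delta_r$. Since $(1-\delta_r)(1+\delta_r)\le1$, Equation 2 is a convex combination of states on $A_{r-1}$. Lemma 2(a) below shows that labels can always be served.

Put $\Lambda=K\ln(KD/\delta)+L$. Phase $r$ has the deterministic length
$$n_r=4K\ell_r+2m_r\le C4^r\big(\Lambda+K(S-r)\big).\tag{3}$$
If the horizon falls inside a phase, the run simply stops there.

**Theorem 1.** *Let $n\ge1$ and $L\ge1$. Run Algorithm 1 with $\delta=1/4$ and the least $S\ge0$ such that $4^S\Lambda\ge n$. On every instance with rewards in $[0,1]^D$, and for every round $t\le n$, there is a number $\lambda_t$ with*
$$|\mathbb P\{I_t=i\}-\lambda_t|\le e^{-L}\qquad\text{for all }i\in\mathcal A^*.\tag{4}$$
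*In particular, the policy is $L$-fair. Moreover,*
$$R_p(n)\le C\sqrt{n\,(K\ln(KD)+L)} .$$
*If $\Delta_{\min}$ is the smallest positive gap, then also $R_p(n)\le C\,(K\ln(KDn)+L)/\Delta_{\min}$.*

For the analysis, we draw in advance independent rewards for every arm, phase and purpose. Let $\mathbb E_0$ denote expectation given the screening rewards of all $S$ phases. This conditioning fixes the sets $A_r$ and the witnesses. It makes the triples $(\phi_r,y_r,U_r)$ independent.

Let $\mathcal E_r$ be the event that, in each phase $k\le r$, all screening and confirmation margins are within $\epsilon_k$ of the true margins. Let $g_r$ be the largest gap of the instance that does not exceed $5\cdot2^{-r}$. Write $\Delta(x)=\sum_iq_i\Delta_i$ for a state $x=(q,\lambda)$.

**Lemma 2.** *Let $0\le s\le S$, and let $x$ be a random state on $A_s$. Suppose that, given the screening rewards, $x$ is independent of $(\phi_r,y_r,U_r)_{r\le s}$. Put $x'=W_{1:s}(x)$.*

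*(a) If $x$ gives each arm of $A_s$ probability at least $\kappa/K$, with $\kappa\le1$, then $x'$ gives each such arm probability at least $2\kappa/(3K)$.*

*(b) If $|\mathbb E_0[b_i(x)]|\le e^{-L}$ for all $i\in A_s\cap\mathcal A^*$, then $|\mathbb E[b_i(x')]|\le e^{-L}$ for all $i\in\mathcal A^*$.*

*(c) On $\mathcal E_s$, the set $A_s$ contains $\mathcal A^*$ and its arms have gaps at most $g_s$. Furthermore,*
$$\mathbb E[\Delta(x')]\le\mathbb E[\mathbf 1_{\mathcal E_s}\Delta(x)]+2\sum_{r=1}^s\delta_rg_{r-1}.$$

*Proof.* Define $x_s=x$ and $x_{r-1}=W_r(x_r)$, so that $x_0=x'$.

(a) In Equation 2 the point mass has weight at most $\delta_r$. The uniform state gives every arm of $A_s$ probability at least $1/K$. Each map therefore reduces the lower bound by at most the factor $1-\delta_r$. The claim follows from $\sum_r\delta_r\le1/3$.

(b) We show by downward induction that $|\mathbb E_0[b_i(x_r)]|\le e^{-L}$ for $i\in A_r\cap\mathcal A^*$. Let $\lambda$ be the second component of $x_r$. For $i\in A_{r-1}\cap\mathcal A^*$, Equation 2 gives
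$$b_i(x_{r-1})=(1-\delta_r)\big[\phi_r\,b_i(x_r)+\lambda\,y_r\mathbf 1\{U_r=i\}\big].$$
If $i\in A_r$, the second term vanishes, and the bound follows from independence and the induction hypothesis.

If $i\in B_r$, then $b_i(x_r)=-\lambda$. The pair $(i,w(i))$ is audited with probability $1/(4K^2)$. By independence,
$$\mathbb E_0[b_i(x_{r-1})]=(1-\delta_r)\,\mathbb E_0[\lambda]\,\big(\mathbb E_0[p_i]-\mathbb E_0[\phi_r]\big).$$
By Lemma 1, this has absolute value at most $e^{-m_r\epsilon_r^2}\le e^{-L}$.

(c) By (H1) and a union bound,
$$\mathbb P\{\mathcal E_{r-1}\setminus\mathcal E_r\}\le2K^2De^{-\ell_r\epsilon_r^2}\le\delta_r.$$
On $\mathcal E_r$, every accusation in a phase $k\le r$ has true margin above $3\epsilon_k$. Hence $\mathcal A^*\subseteq A_r$ and $\phi_r=1$. An arm of $A_r$ has survived comparison with all optimal arms, so its gap is at most $5\epsilon_r$, and thus at most $g_r$.

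When $\phi_r=1$, the state $x_{r-1}$ puts weight $1-\delta_r$ on $x_r$ and the remaining weight on states on $A_{r-1}$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E_{r-1}}\Delta(x_{r-1})]\le\mathbb E[\mathbf 1_{\mathcal E_r}\Delta(x_r)]+2\delta_rg_{r-1}.$$
Sum over $r$, and note that $\mathcal E_0$ is the sure event. □

*Proof of Theorem 1.* In each round, the arm is drawn according to $W_{1:s}(\mathbf u_{A_s})$ for a deterministic $s$. Since $b_i(\mathbf u_{A_s})=0$ on $A_s$, Lemma 2(b) gives Inequality 4.

By Lemma 2(c), Inequality 3 and $n\le4^S\Lambda$,
$$R_p(n)\le\sum_{r=1}^S(n_r+2n\delta_r)g_{r-1}+ng_S\le C\sum_{r=0}^S4^r\big(\Lambda+K(S-r)\big)g_r .$$
As $g_r\le5\cdot2^{-r}$ and $K\le\Lambda$, this is at most $C2^S\Lambda$. If $S\ge1$, then $2^S\le2\sqrt{n/\Lambda}$, which gives the first regret bound. If $S=0$, then $R_p(n)\le n\le\sqrt{n\Lambda}$.

Finally, $g_r=0$ when $2^r>5/\Delta_{\min}$. The same sum is therefore at most $C(\Lambda+KS)/\Delta_{\min}$, and $S\le1+\ln n$. □

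These bounds do not involve the size of the Pareto front. The fairness level does not affect the order of the worst-case bound until $L$ exceeds $K\ln(KD)$.

### 3.3 The infinite horizon version

Inequality 4 holds in every round, so it is preserved by restarts.

**Corollary 1.** *For each $v\in(0,1]$ there is a policy that does not know the horizon and satisfies, on every instance and for every $n$,*
$$R_v(n)\le v,\qquad R_p(n)\le C\sqrt{n\,\big(K\ln(KD)+\ln(n/v)\big)} .$$

*Proof.* Put $L(t)=1+2\ln t+\frac12\ln(1/v)$. At each time $2^k$, start the policy of Theorem 1 afresh, with horizon $2^k$ and level $L(2^{k+1})$. By Inequality 4, the expected counts of the optimal arms always lie within $\sum_te^{-L(t)}\le\sqrt v$ of a common number. Summing the regret bounds over $2^k\le n$ gives the second claim. □

## 4 Lower bounds on the regret vs fairness trade-off

### 4.1 Balancing the expected counts

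Because mistakes can be repaid, $L$-fairness does not force them to have probability of order $e^{-L}$. The usual change of measure therefore does not capture the dependence on $L$. We use instead that expected counts are polynomials in the means of Bernoulli arms. A polynomial that is very small on an interval, and grows slowly off the real axis, remains small some way beyond that interval.

Polynomial extrapolation is used for small-error query bounds by Buhrman et al. (1999). Complex analysis is used for statistical lower bounds by Polyanskiy et al. (2017).

**Theorem 2.** *(a) For each $\gamma_0\in(0,2/\pi)$ there are $\gamma>\gamma_0$ and $c_0>0$, depending only on $\gamma_0$, such that for $1\le L\le c_0n$,*
$$\mathcal R^{\rm ind}(n,L)\ge\gamma\,(1-2e^{-c_0L})\Big(1-\frac1K\Big)\sqrt{2nL}.$$

*(b) For all $n\ge1$ and $L\ge4$,*
$$\mathcal R^{\rm ind}(n,L)\ge c\min\Big\{n,\sqrt{n\,(K\ln D+L)}\Big\}.$$

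*Proof of (a).* We write $\mathrm i$ for the imaginary unit and put $\epsilon=\sqrt{2L/n}$.

**An analytic map.** Choose $a<1$ and a smooth odd function $\chi$, vanishing outside $[-a,a]$, such that $0\le\chi(s)/s\le1$ and $\frac1\pi\int\chi(s)s^{-1}ds>\gamma_0$. This is possible because $\gamma_0<2/\pi$. On the upper half-plane, define
$$z(\omega)=\frac1\pi\int_{-a}^a\frac{\chi(s)}{s-\omega}\,ds=\frac2\pi\int_0^a\frac{s\chi(s)}{s^2-\omega^2}\,ds .$$
This function is holomorphic, continuous up to the real line, and bounded by some $M$. For real $s$ we have $\operatorname{Im}z(s)=\chi(s)$. For real $|s|>a$, the value $z(s)$ is real and negative. The value $z(\mathrm iv)$ is real for $v>0$, and tends to $\frac1\pi\int\chi(s)s^{-1}ds$ as $v\downarrow0$.

Since $1/a>a$, we can fix $\kappa>1$ and a small $v>0$ such that
$$\gamma:=z(\mathrm iv)>\gamma_0,\qquad c_1:=\frac{2v}\pi\Big(\int_a^\infty\frac{ds}{s^2+v^2}-\kappa a\Big)>0 .$$
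Choose $c_0\in(0,c_1]$ with $2c_0M^2\le1-1/\kappa$. For $L\le c_0n$, we then have $|\epsilon z|^2\le1-1/\kappa$ everywhere. Set $\Delta=\gamma\epsilon$.

**The instances.** Fix an $L$-fair policy and an arm $k\ne1$. For $\xi\in[-1,1]$, let the first objective be Bernoulli, with mean

- $(1+\xi)/2$ for arm 1,
- $(1-\xi)/2$ for arm $k$,
- $(1-\Delta)/2$ for all other arms.

Every other objective equals 1 for arm 1 and 0 for the remaining arms. Put
$$f(\xi)=\frac{\mathbb E_\xi[T_1(n)-T_k(n)]}{2n}.$$
For $\xi<0$ the front is $\{1,k\}$. By Inequality 1,
$$\ln|f(\xi)|\le-L\qquad(-1\le\xi<0).\tag{5}$$

**Growth off the real axis.** Expand $f$ as a sum over histories. Each pull of arm 1 or $k$ contributes a factor $(1\pm\xi)/2$, and no other factor depends on $\xi$. So $f$ is a polynomial.

For complex $\xi$, let $\beta=(|1+\xi|+|1-\xi|)/2\ge1$. The two numbers $|1\pm\xi|/(2\beta)$ form a probability distribution. Substituting them for $(1\pm\xi)/2$ gives weights on histories that sum to one. Hence $|f(\xi)|\le\beta^n$.

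If $\xi=x+\mathrm iy$ with $|x|<1$, then $|1\pm\xi|\le1\pm x+y^2/(2(1\pm x))$. Consequently
$$\ln|f(x+\mathrm iy)|\le\frac{ny^2}{2(1-x^2)}.\tag{6}$$

**Extrapolation.** The function $f(\epsilon z(\omega))$ is bounded and holomorphic on the upper half-plane, and continuous up to the real line. At a real point $s$, the logarithm of its modulus is at most $-L$ if $|s|>a$, by Inequality 5. It is at most $\kappa Ls^2$ if $|s|\le a$, by Inequality 6. The Poisson inequality for subharmonic functions gives
$$\ln|f(\Delta)|\le\int_{\mathbb R}\frac{v}{\pi(s^2+v^2)}\ln|f(\epsilon z(s))|\,ds\le-c_1L .$$

At $\xi=\Delta$, the instance is the same for every $k$, and all arms other than 1 have gap $\Delta$. On this instance, $\mathbb E[T_1(n)]-\mathbb E[T_k(n)]\le2ne^{-c_0L}$ for every $k\ne1$. Summing over $k$ yields
$$n-\mathbb E[T_1(n)]\ge n(1-1/K)(1-2e^{-c_0L}).$$
Multiplying by $\Delta$ proves (a). □

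*Proof of (b).* We first obtain the term $K\ln D$ by a standard second moment argument. Put $\Delta=\min\{1/4,\sqrt{K\ln D/(4n)}\}$.

In the *base instance*, arm 1 returns $1/2+\Delta$ in every objective, and the other arms have independent Bernoulli objectives with mean $1/2$. In the *instance $(k,d)$*, where $k\ne1$, the mean of objective $d$ of arm $k$ is raised to $1/2+2\Delta$. Its front is $\{1,k\}$, and its other arms have gap $\Delta$.

Suppose that an $L$-fair policy has regret at most $n\Delta/200$ on all these instances. On $(k,d)$, arms 1 and $k$ together receive at least $0.995n$ expected pulls. Inequality 1 and $L\ge4$ then give $\mathbb E[T_k(n)]\ge0.47n$. With $\ell=\lfloor n/(10(K-1))\rfloor$, the event $\{T_k(n)>\ell\}$ therefore has probability at least $1/3$.

This event depends on the rewards of arm $k$ only through the first $\ell$. For these rewards, the likelihood ratio of the uniform mixture over $d$ to the base instance has second moment
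$$1+\frac{(1+16\Delta^2)^\ell-1}{D}\le2 .$$
By the Cauchy–Schwarz inequality, the event has probability at least $1/18$ in the base instance. The regret there is at least $\Delta(K-1)(\ell+1)/18>n\Delta/180$, a contradiction. Thus
$$\mathcal R^{\rm ind}(n,L)\ge c\min\{n,\sqrt{nK\ln D}\}.\tag{7}$$

Now take $\gamma_0=1/2$ in (a), and put $L'=\min\{L,c_0n\}$. An $L$-fair policy is $L'$-fair. If $L'\ge\max\{1,2/c_0\}$, part (a) gives $\mathcal R^{\rm ind}(n,L)\ge c\min\{n,\sqrt{nL}\}$. Otherwise $\min\{n,L\}$ is bounded by an absolute constant, and the same bound follows from Inequality 7. Combining it with Inequality 7 proves (b). □

For $L\ge4$, Theorems 1 and 2, together with $R_p(n)\le n$, determine $\mathcal R(n,L)$ within a factor $C\sqrt{\ln(KD)/\ln D}$. They determine it within an absolute constant when $L\ge K\ln K$ or $D\ge K$. Letting $L\to\infty$ shows that zero variance regret on all instances forces linear worst-case projection regret.

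### 4.2 Balancing the realised counts

Let $\tilde R_v(n)$ be the expected variance of the realised counts $(T_i(n))_{i\in\mathcal A^*}$. For this stronger metric, the classical change of measure of Lai and Robbins (1985) does apply.

**Proposition 1.** *Let $L\ge4$. If $\tilde R_v(n)\le n^2e^{-2L}$ on all instances with independent objectives, then $R_p(n)\ge c\min\{n,\sqrt{nKL}\}$ on one of them.*

*Proof.* Use the instances from the proof of Theorem 2(b), with $\Delta=\min\{\frac18,\frac13\sqrt{KL/n}\}$. Suppose that the regret in the base instance is at most $n\Delta/8$. Then the event $\{T_1(n)\ge3n/4\}$ has probability at least $1/2$ there.

In the instance $(k,1)$, this event makes the realised variance at least $n^2/16$. So it has probability at most $16e^{-2L}$. A pull of arm $k$ contributes at most $11\Delta^2$ to the Kullback–Leibler divergence between the two instances. The chain rule and data processing give, in the base instance,
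$$11\Delta^2\,\mathbb E[T_k(n)]\ge\tfrac12\ln(e^{2L}/16)-\ln2\ge L/3 .$$
Summing over $k\ne1$ gives $n/8\ge KL/(66\Delta^2)$, which contradicts the choice of $\Delta$. □

The additive price in Theorem 1 therefore depends on the position of the expectation in the definition of $R_v$.

## 5 The exact trade-off for independent objectives

In this section, $K$ and $D$ are fixed, $n$ is known, $L=L(n)\to\infty$ and $L/n\to0$. Again $\epsilon=\sqrt{2L/n}$. All $o(1)$ terms are uniform over instances.

**Theorem 3.** *Under these assumptions,*
$$\mathcal R^{\rm ind}(n,L)=\Big(\frac2\pi+o(1)\Big)\Big(1-\frac1K\Big)\sqrt{2nL}.$$
*For arbitrarily dependent objectives, $\mathcal R(n,L)$ lies between this quantity and $(1+o(1))(1-\frac1K)\sqrt{2nL}$.*

The lower bounds follow from Theorem 2(a). For the upper bounds, we let one audit occupy almost the whole horizon. The audit of Lemma 1 then permits the removal of arms with gaps just above $\epsilon$. To reach $\frac2\pi\epsilon$, we allow repayments of either sign.

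### 5.1 Signed audits

The next construction combines two classical tools. One is a causal filter with prescribed modulus, as in Paley and Wiener (1934). The other is the Poisson product estimator of an exponential, see Beskos et al. (2006).

**Lemma 3.** *Fix $\alpha>1$ and $\eta,\beta>0$, and put $\tau=2\alpha^3/\pi$. Let $\beta n\le\ell\le n$ and $n/(2\alpha)\le m\le n$. Consider two unknown distributions on $[0,1]$, and write the first mean minus the second as $\xi\epsilon$. There are real randomised statistics $\phi$ and $\psi$, using respectively $\ell$ and $m$ independent draws from each distribution, such that, uniformly over the distributions:*

1. *$-o(1)\le\phi\le1+o(1)$ and $|\psi|\le o(1)$ for every outcome;*
2. *$\mathbb E[\phi]=1-o(1)$ if $\xi\ge\tau+\eta$;*
3. *$\mathbb E[\phi+\psi]=o(e^{-L})$ if $\xi\le0$.*

*Proof.* Constants in this proof may depend on $\alpha,\eta,\beta$.

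**The filter.** On the lower half-plane, let
$$F(v)=1+\frac{\mathrm i}\pi\int_{-1}^1\frac{1-s^2}{v-s}\,ds .$$
This function is bounded, holomorphic and continuous up to the real line. Its real part is the Poisson integral of $\min\{s^2,1\}$, and is therefore non-negative. For $|v|<1$, integration gives
$$F(v)=v^2+\frac{\mathrm i}\pi\Big(2v+(1-v^2)\ln\frac{1+v}{1-v}\Big)=\frac{4\mathrm i}\pi v+O(v^2).$$
In particular, $|F(v)|\le C|v|$ on the closed lower half-plane.

Put $\Psi(\zeta)=\exp(-\alpha^3LF(\zeta/(2L)))$. On the closed lower half-plane, $|\Psi|\le1$ and $|\Psi(\zeta)-1|\le C|\zeta|$. For fixed $\zeta$, we have $\Psi(\zeta)\to e^{-\mathrm i\tau\zeta}$ as $L\to\infty$. For real $\zeta$,
$$|\Psi(\zeta)|=\exp\big(-\alpha^3\min\{\zeta^2/(4L),\,L\}\big).\tag{8}$$

**The target function.** Fix a smooth non-decreasing function $\sigma$, equal to 0 on $(-\infty,0]$ and to 1 on $[\eta,\infty)$. The transform $\rho(\zeta)=\int\sigma'(s)e^{-\mathrm i\zeta s}ds$ is entire. It decays faster than any power of $|\zeta|$ on the closed lower half-plane. Define
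$$h(\xi)=\sigma(\xi-\tau)+\int_{\mathbb R}\rho(\zeta)\,\frac{\Psi(\zeta)-e^{-\mathrm i\tau\zeta}}{2\pi\mathrm i\zeta}\,e^{\mathrm i\zeta\xi}\,d\zeta .$$
The fraction is bounded on the closed lower half-plane, uniformly in $L$. By dominated convergence, $h(\xi)=\sigma(\xi-\tau)+o(1)$ uniformly in $\xi\in\mathbb R$. For $\xi\le0$, closing the contour in the lower half-plane gives $h(\xi)=0$.

Let $G(\zeta)=\rho(\zeta)\Psi(\zeta)/(2\pi\mathrm i\zeta)$. Fourier inversion for $\sigma'$ shows that
$$h(\xi)-h(\xi')=\int_{\mathbb R}G(\zeta)(e^{\mathrm i\zeta\xi}-e^{\mathrm i\zeta\xi'})\,d\zeta .$$
Split $h=h_0+h_1+h_2$, where
$$h_1(\xi)=\int_{L^{1/4}<|\zeta|\le2L}G(\zeta)e^{\mathrm i\zeta\xi}d\zeta,\qquad h_2(\xi)=\int_{|\zeta|>2L}G(\zeta)e^{\mathrm i\zeta\xi}d\zeta .$$
The decay of $\rho$ gives $h_1=o(1)$, and Equation 8 gives $|h_2|\le Ce^{-\alpha^3L}$. Thus $h_0(\xi)=\sigma(\xi-\tau)+o(1)$ uniformly, and $h_0(\xi)+h_1(\xi)=o(e^{-L})$ for $\xi\le0$. Also,
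$$h_0(\xi)-h_0(\xi')=\int_{|\zeta|\le L^{1/4}}G(\zeta)(e^{\mathrm i\zeta\xi}-e^{\mathrm i\zeta\xi'})\,d\zeta.\tag{9}$$

**Estimating exponentials.** For a budget $M\in\{\ell,m\}$, let $J,J'$ be independent Poisson variables with mean $\nu=M/\alpha$. Ignoring the budget for now, take $J$ draws $X_s$ from the first distribution and $J'$ draws $X'_s$ from the second. List the numbers $(X_s-\frac12)/(\nu\epsilon)$ and $(\frac12-X_s')/(\nu\epsilon)$ as $Z_1,\dots,Z_{J+J'}$. Put
$$P(\zeta)=\prod_s(1+\mathrm i\zeta Z_s),\qquad\hat\xi=\sum_sZ_s,\qquad Q=\frac{J+J'}{8\nu^2\epsilon^2}.$$
The Poisson generating function gives $\mathbb E[P(\zeta)]=e^{\mathrm i\zeta\xi}$. Since $|\ln(1+\mathrm ix)-\mathrm ix|\le x^2/2$ for real $x$,
$$|P(\zeta)-e^{\mathrm i\zeta\hat\xi}|\le e^{Q\zeta^2}-1,\qquad|P(\zeta)|\le e^{Q\zeta^2}.\tag{10}$$

Using $M=\ell$ in the first formula and $M=m$ in the second, define
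$$\tilde\phi=h_0(\hat\xi)+\int_{|\zeta|\le L^{1/4}}G(\zeta)\big(P(\zeta)-e^{\mathrm i\zeta\hat\xi}\big)d\zeta,\qquad\tilde\psi=\int_{L^{1/4}<|\zeta|\le2L}G(\zeta)P(\zeta)\,d\zeta .$$
By Inequality 10, both integrands are bounded by $|G(\zeta)|\min\{1,\zeta^2\}e^{4L^2Q}$. So both statistics have modulus at most $Ce^{C(J+J')L/n}$, and their second moments are $e^{O(L)}$. Fubini's theorem and Equation 9 give
$$\mathbb E[\tilde\phi]=h_0(\xi),\qquad \mathbb E[\tilde\psi]=h_1(\xi).$$

**Respecting the budget.** Let $\phi$ and $\psi$ be the real parts of these statistics, each replaced by zero if its $J$ or $J'$ exceeds its budget. This happens with probability at most $2e^{-cn}$. By the Cauchy–Schwarz inequality, the replacement changes the expectations by at most $e^{O(L)-cn/2}=o(e^{-L})$. Claims 2 and 3 follow.

Within budget, $Q\le\alpha^2n/(8ML)$. For $M=\ell$ this is $O(1/L)$, so Inequality 10 gives $\tilde\phi=h_0(\hat\xi)+O(1/L)$. For $M=m$ it is at most $\alpha^3/(4L)$. Then Equation 8 gives $|\Psi(\zeta)P(\zeta)|\le1$ for $|\zeta|\le2L$, and hence
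$$|\psi|\le\int_{|\zeta|>L^{1/4}}\frac{|\rho(\zeta)|}{2\pi|\zeta|}\,d\zeta=o(1).$$
This proves claim 1. □

### 5.2 Audited Pareto elimination with a final audit

*Proof of the upper bounds in Theorem 3.* Fix a small $\eta>0$. From here on, $C$ does not depend on $\eta$, and $n$ is sufficiently large.

**The initial phases.** Run the $S$ phases of Algorithm 1 with $\delta=\eta$, where $S$ is the largest integer with $2^S\le\sqrt\eta/\epsilon$. Since $\Lambda\le2L$, Inequality 3 and $g_r\le5\cdot2^{-r}$ give
$$\sum_{r=1}^Sn_r\le C\eta n,\qquad\sum_{r=1}^S(n_r+2n\delta_r)g_{r-1}\le C\sqrt\eta\,n\epsilon,\qquad g_S\le\frac{10\epsilon}{\sqrt\eta}.\tag{11}$$

Put $A=A_S$ and $\ell=\lfloor\eta n/(2K(K+1))\rfloor$. Divide the remaining rounds into three stages, of lengths $2K(K+1)\ell$, $2m$ and $n'$. Here $m$ is as large as possible subject to $n'\ge\eta n$. Then $2m\ge n/\alpha$ for some $\alpha=1+C\eta$.

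The stages are given in Algorithm 2. The threshold $\tau$ and the statistics $\phi,p_i$ are specified below. A stage *uses* a state $x$ on $A$ when its pulls follow the probability vector of $W_{1:S}(x)$.

---

**Algorithm 2** The three final stages

1. Use $x_1=\mathbf u_A$. Make $(K+1)\ell$ sweeps with $2K$ labels.
   - From the first $\ell$ sweeps, let $B$ contain each $i\in A$ with $\hat\theta(j,i)>(\tau+2\eta)\epsilon$ for some $j\in A$. Let $w(i)$ be the first such $j$, and put $A'=A\setminus B$.
   - From the other sweeps, compute $\phi$.
2. Use $x_2=\mathbf u_A+(1-\eta)\phi\,(\mathbf u_{A'}-\mathbf u_A)$. Make an audit of size $m$ with $N=\lceil2K/\eta\rceil$ labels.
   - If its labels satisfy $U\in B$ and $V=w(U)$, set $y\leftarrow\dfrac{2m(1-\eta)N^2}{n'|A'|}\,p_U$.
   - Otherwise set $y\leftarrow0$.
3. Use $x_3=\mathbf u_A+y\,(\mathbf e_U-\mathbf u_A)$ for the last $n'$ rounds.

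---

**The statistics.** Conditionally on $A,B,w$, we need three properties.

- **(P1)** For every outcome, $-o(1)\le\phi\le1+o(1)$ and $|p_i|\le o(1)$.
- **(P2)** If $\theta(w(i),i)\ge(\tau+\eta)\epsilon$ for all $i\in B$, then $\mathbb E[\phi]=1-o(1)$.
- **(P3)** If $i\in B\cap\mathcal A^*$, then $|\mathbb E[\phi]-\mathbb E[p_i]|\le e^{-L}$.

For dependent objectives, take $\tau=\alpha+\eta$. Use the statistics of Section 3.1 with $a=\tau\epsilon$ and $a'=\alpha\epsilon$. Since $\ell\epsilon^2\to\infty$ and $ma'^2\ge L$, Lemma 1 and (H1) give all three properties.

For independent objectives, take $\tau=2\alpha^3/\pi$. Give each $i\in B$ its own batch of $\ell$ sweeps. For each objective $d$, apply Lemma 3 to objective $d$ of the arms $w(i)$ and $i$. This gives $\phi_{i,d}$ from the batch of $i$, and $\psi_{i,d}$ from the audit rewards. Use independent Poisson variables throughout. Define
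$$\phi=\prod_{k\in B}\prod_d\phi_{k,d},\qquad p_i=\phi-\prod_d(\phi_{i,d}+\psi_{i,d})\prod_{k\in B\setminus\{i\}}\prod_d\phi_{k,d}.$$
In each of the products $\phi$ and $\phi-p_i$, there are at most $KD$ factors, and they are independent. So (P1) and (P2) follow from claims 1 and 2 of Lemma 3.

If $i$ is optimal, some objective $d$ has $\mu^d_{w(i)}\le\mu^d_i$. The corresponding factor of $\phi-p_i$ has mean $o(e^{-L})$, and the other factors are bounded. This proves (P3).

**The policy is well defined.** By (P1), $y=o(1)$, so $x_3$ is a state even when $y<0$. Also, $x_2$ is a state that gives each arm of $A$ probability at least $(\eta-o(1))/K$. By Lemma 2(a), $W_{1:S}(x_2)$ gives each such arm probability at least $\eta/(2K)\ge1/N$. The labels of the final audit can therefore be served.

**The variance regret.** Let $\bar x$ be the average of $x_1,x_2,x_3$, weighted by the stage lengths. Condition on all screening rewards, including those of Algorithm 2. For $i\in A'$, all three imbalances vanish. For $i\in B$, we have $b_i(x_1)=0$ and
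$$\mathbb E\big[2m\,b_i(x_2)+n'\,b_i(x_3)\big]=\frac{2m(1-\eta)}{|A'|}\,\mathbb E[p_i-\phi].$$
By (P3), the state $\bar x$ satisfies the hypothesis of Lemma 2(b).

Since $W_{1:S}$ is affine, $W_{1:S}(\bar x)$ is the time average of the states played in the three stages. Lemma 2(b) also applies to every round of the initial phases. Hence the expected counts of all optimal arms are within $ne^{-L}$ of a common number, and the policy is $L$-fair.

**The projection regret.** With probability $1-o(1)$, all screening margins of Algorithm 2 are accurate to within $\eta\epsilon$. When this holds together with $\mathcal E_S$:

- the hypothesis of (P2) is satisfied;
- every arm of $A'$ has gap at most $(\tau+3\eta)\epsilon$;
- $A'$ contains $\mathcal A^*$, so at least one of its arms has gap zero.

The average gap in $A'$ is then at most $(1-1/K)(\tau+3\eta)\epsilon$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E_S}\Delta(x_2)]\le\Big(1-\frac1K\Big)(\tau+3\eta)\epsilon+(\eta+o(1))\,g_S .$$
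Stages 1 and 3 together last at most $2\eta n+2$ rounds. On $\mathcal E_S$, we have $\Delta(x_1),\Delta(x_3)\le g_S$. Lemma 2(c) and Inequality 11 now give
$$R_p(n)\le\Big[\Big(1-\frac1K\Big)\tau+C\sqrt\eta+o(1)\Big]\sqrt{2nL}.$$
Let $n\to\infty$ and then $\eta\to0$. The threshold $\tau$ tends to $2/\pi$ for independent objectives, and to 1 in general. □

For example, with independent objectives and fixed $K,D$, the least worst-case projection regret compatible with $R_v(n)\le1$ is
$$\Big(\frac{2\sqrt2}{\pi}+o(1)\Big)\frac{K-1}{K}\sqrt{n\ln n}.$$
The leading constant does not depend on the number of objectives, and it stays below $0.91$ for every number of arms.

## 6 Conclusion

The Pareto projection regret and the Pareto variance regret do conflict: perfect fairness on all instances forces linear regret. Approximate fairness, however, need not be paid for once per arm. One random audit per phase is enough to repay wrongly eliminated arms in expectation, also when the horizon is unknown. For a known horizon, independent objectives, fixed $K,D$ and $1\ll L\ll n$, the upper and lower bounds meet at the constant $2/\pi$.

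Two gaps remain. We do not know whether $K\ln(KD)$ can be replaced by $K\ln D$ in Theorem 1, or where the constant for dependent objectives lies in $[2/\pi,1]$. Our results concern regret only, and we make no claim about the time needed to compute the repayments.
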